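# A Short Proof of Kernel Equivalence for Regularized Neural Networks in the Over-parameterized Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence function (IF) of a neural network is expensive to compute, whereas that of kernel ridge regression has a closed form. Zhang and Zhang (2022) connected the two. They proved that a wide two-layer ReLU network, penalized for its distance from initialization, agrees with ridge regression for the neural tangent kernel (NTK). We give a short, self-contained proof of their theorem. One second-moment calculation shows that the network is nearly an NTK expansion whose coefficients are its own discounted residuals. These coefficients solve a linear equation, and the theorem follows. The proof needs no linearized network, no Jacobian estimates and no perturbation of matrix inverses. It covers all training times, and a brief refinement lowers the factor $n^8/\lambda^6$ in the required width to $n^5/\lambda^5$.

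## 1 Introduction

An IF measures how the loss at a test point responds to the deletion of one training point (Koh and Liang 2017). Zhang and Zhang (2022) proposed to compute it by replacing the network with its NTK ridge predictor. Their main theorem justifies this replacement at finite width, and their guarantee for IFs is a consequence.

Their proof passes through the linearization of the network. It bounds the movement of the weights and derives four perturbation estimates for kernels and Jacobians. It then compares the differential equations of the network and its linearization, first on the training set and then at the test point. Finally, it reaches the NTK predictor through a concentration bound and a perturbation bound for linear systems.

In this work, we track the coefficients of the predictor instead of its values. In ridge regression, the coefficient of a training point is its residual divided by $\lambda$. The counterpart during training is the residual integrated against $e^{-\lambda(t-s)}$. Our contributions are the following:

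- We prove the theorem of Zhang and Zhang in full by comparing the network directly with the infinite-width kernel. The probabilistic part uses only second moments, a bound on the Gaussian density and Markov's inequality.
- We obtain an explicit error bound that is uniform in time and requires a smaller width.
- We recover their guarantee for IFs and show that its boundedness assumption is unnecessary for accuracies $\epsilon\le1$.

## 2 Related Works

### Influence Functions and Kernel Models

Koh and Liang (2017) approximated IFs by inverse Hessian-vector products, and Basu, Pope, and Feizi (2021) found this approximation fragile for deep networks. Zhang and Zhang (2022) used the leave-one-out formula of NTK ridge regression instead. More recently, Sun and Valaee (2026) expressed IFs of linearizable models through kernel coefficients.

### NTK Theory with Regularization

Jacot, Gabriel, and Hongler (2018) introduced the NTK, and Arora et al. (2019) proved a finite-width equivalence without regularization. Hu, Li, and Yu (2020) studied the penalty on the distance from initialization for the linearized model. Clerico and Guedj (2023), Calvo-Ordoñez et al. (2026) and Plenk et al. (2026) treat this penalty for nonlinear networks, under smoothness assumptions that exclude ReLU. Lee et al. (2020) and Hu et al. (2021) treat ReLU networks, but with weight decay toward the origin and widths that depend on the least eigenvalue of the kernel matrix. For the theorem considered here, the only earlier proof we know is the original one.

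Several of our ingredients are borrowed, although each is proved below. The bound on the movement of a neuron follows Lemma 1 of Zhang and Zhang (2022). Counting neurons near their activation threshold comes from Li and Liang (2018) and Du et al. (2019). Integral representations of trained networks appear in Domingos (2020) and, with exponential discounting, in Chen et al. (2021). Our chord slopes are the scalar form of the averaged Jacobian of Oymak and Soltanolkotabi (2019). The simplification lies in taking the discounted residuals as the unknown, and in controlling linearization error, kernel drift and sampling error by a single estimate.

## 3 Preliminaries

### Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb I$ for an indicator, and $\sigma(z)=\max\{z,0\}$. The training inputs $\mathcal X=(\mathbf x_1,\dots,\mathbf x_n)$ and the test input $\mathbf x_{te}$ are fixed unit vectors in $\mathbb R^d$. Their labels $\mathbf y=(y_1,\dots,y_n)^\top$ and $y_{te}$ have entries in $[-1,1]$. For a function $f$, the vector of its values on the training inputs is $f(\mathcal X)$. Throughout, $\epsilon>0$ and $0<\delta<1$, and probabilities refer to the initialization.

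### Network Model and Gradient Flow

The network at time $t$ is

$$
f_{nn}(\mathbf x;t)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma\big(\mathbf w_r(t)^\top\mathbf x\big).
$$

The signs $a_r\sim\mathrm{unif}\{-1,1\}$ and the weights $\mathbf w_r(0)\sim\mathcal N(\mathbf 0,\kappa^2\mathbf I_d)$ are independent, with $0<\kappa\le1$. Only the weights are trained. With the residual $\boldsymbol\rho(t)=\mathbf y-f_{nn}(\mathcal X;t)$, the loss is

$$
\mathcal L(t)=\frac12\|\boldsymbol\rho(t)\|^2+\frac\lambda2\sum_{r=1}^m\|\mathbf w_r(t)-\mathbf w_r(0)\|^2 .
$$

A gradient flow is a locally absolutely continuous path that satisfies, for almost every $t\geq 0$,

$$
\dot{\mathbf w}_r(t)=\frac{a_r}{\sqrt m}\sum_{i=1}^n\rho_i(t)\,g_{ri}(t)\,\mathbf x_i-\lambda\big(\mathbf w_r(t)-\mathbf w_r(0)\big).\tag{1}
$$

Here $g_{ri}(t)=\sigma'(\mathbf w_r(t)^\top\mathbf x_i)$, and any measurable choice of values in $[0,1]$ is allowed at the kink. Our results hold simultaneously for all such paths.

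As in Zhang and Zhang (2022), $f_{nn}(\mathbf x)$ denotes the limit of $f_{nn}(\mathbf x;t)$ as $t\to\infty$. We do not need this limit to exist, since our bounds hold for every limit point.

### NTK and Its Ridge Predictor

For $\mathbf w\sim\mathcal N(\mathbf 0,\kappa^2\mathbf I_d)$, the NTK is

$$
K^\infty(\mathbf x,\mathbf x')=\mathbf x^\top\mathbf x'\;\mathbb P\big[\mathbf w^\top\mathbf x\ge0,\ \mathbf w^\top\mathbf x'\ge0\big].
$$

It does not depend on $\kappa$, and $|K^\infty|\le1/2$ on unit vectors. It is positive semi-definite, being the expected inner product of the features $\mathbf x\,\mathbb I\{\mathbf w^\top\mathbf x\ge0\}$.

Put $[\mathbf K]_{ij}=K^\infty(\mathbf x_i,\mathbf x_j)$, $[\mathbf k]_i=K^\infty(\mathbf x_{te},\mathbf x_i)$ and $\mathbf A=\mathbf K+\lambda\mathbf I_n$. The ridge predictor and its version at time $t$ are

$$
f_{ntk}(\mathbf x_{te})=\mathbf k^\top\mathbf A^{-1}\mathbf y,\qquad
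f_{ntk}(\mathbf x_{te};t)=\int_0^t\mathbf k^\top e^{-(t-s)\mathbf A}\,\mathbf y\,ds .
$$

Since $\mathbf A\succeq\lambda\mathbf I_n$, the second converges to the first as $t\to\infty$.

## 4 Kernel Equivalence for Over-parameterized Neural Networks

Our goal is the following theorem, stated with its original hypotheses.

**Theorem 1** (Zhang and Zhang 2022, Theorem 1). *Let*

$$
0<\lambda<n^{1/2},\qquad \kappa=\mathcal O\Big(\frac{\sqrt\delta\,\lambda\epsilon}{n}\Big),\qquad m=\Omega\Big(\frac{n^8}{\kappa^2\epsilon^2\delta^4\lambda^6}\Big).\tag{2}
$$

*For each unit vector $\mathbf x_{te}$, the bound $|f_{nn}(\mathbf x_{te})-f_{ntk}(\mathbf x_{te})|=\mathcal O(\epsilon)$ holds with probability at least $1-\delta$.*

To prove it, we define the discounted residual $\boldsymbol\beta$ and a remainder $\zeta$ by

$$
\boldsymbol\beta(t)=\int_0^te^{-\lambda(t-s)}\boldsymbol\rho(s)\,ds,\qquad
f_{nn}(\mathbf x;t)=\sum_{i=1}^nK^\infty(\mathbf x,\mathbf x_i)\,\beta_i(t)+\zeta(\mathbf x;t).\tag{3}
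$$

These definitions alone give

$$
\dot{\boldsymbol\beta}=\boldsymbol\rho-\lambda\boldsymbol\beta=\mathbf y-\mathbf A\boldsymbol\beta-\zeta(\mathcal X;t),\qquad\boldsymbol\beta(0)=\mathbf 0.\tag{4}
$$

Without $\zeta$, this is a stable linear equation whose equilibrium is the ridge coefficient vector $\mathbf A^{-1}\mathbf y$. It therefore suffices to show that $\zeta$ is small. We do so by writing the network exactly as an integral of its residuals, and trapping the weights in that integral between two binomial proportions fixed at initialization. Appendix A contains the whole proof.

Estimating one integral in that proof more carefully gives the following bound. See Appendix B for the proof.

**Proposition 1.** *Let $0<\lambda\le n$ and $m\ge1$. For each unit vector $\mathbf x_{te}$, with probability at least $1-\delta$,*

$$
\sup_{t\ge0}\big|f_{nn}(\mathbf x_{te};t)-f_{ntk}(\mathbf x_{te};t)\big|
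\le2\sqrt{\frac n{\lambda\delta}}\left(\kappa+\frac{2(1+\kappa/\sqrt\delta)^2\,n^2}{\lambda^2\kappa\sqrt m}\right).
$$

**Remark:** For $\epsilon\le1$, the right side is at most $18\epsilon$ as soon as

$$
\kappa\le\epsilon\sqrt{\frac{\delta\lambda}{n}},\qquad m\ge\frac{n^5}{\kappa^2\epsilon^2\delta\lambda^5}.
$$

At the largest admissible $\kappa$, the sufficient width is $n^6/(\epsilon^4\delta^2\lambda^6)$. The corresponding width under (2) is of order $n^{10}/(\epsilon^4\delta^5\lambda^8)$.

We now return to IFs. For $*\in\{nn,ntk\}$, let $f_*^{\backslash i}$ be the predictor trained without the $i$-th point, and set

$$
\mathcal I_*(\mathbf x_i,\mathbf x_{te})=\tfrac12\big(f_*^{\backslash i}(\mathbf x_{te})-y_{te}\big)^2-\tfrac12\big(f_*(\mathbf x_{te})-y_{te}\big)^2 .
$$

**Theorem 2.** *Assume (2), and fix $i$ and $\mathbf x_{te}$. Suppose that either (a) the four predictions in the last display are bounded in absolute value by a constant $C$, or (b) $\epsilon\le1$. Then, with probability at least $1-\delta$,*

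$$
|\mathcal I_{nn}(\mathbf x_i,\mathbf x_{te})-\mathcal I_{ntk}(\mathbf x_i,\mathbf x_{te})|=\mathcal O(\epsilon).
$$

Case (a) is Theorem 2 of Zhang and Zhang (2022), whose proof also applies the bound $C$ to the leave-one-out predictors. Case (b) needs no boundedness assumption. See Appendix B for the proof.

## 5 Conclusion

We have reduced the equivalence between regularized wide ReLU networks and NTK ridge regression to one approximate kernel expansion and one linear equation. The shorter argument also improves the width and holds throughout training. Three questions remain: (1) whether the exponent $5$ of $n/\lambda$ can be lowered; (2) which step sizes allow the same argument for gradient descent; (3) whether it extends to deep networks.

## Appendix A: Proof of Theorem 1

We first record the usual descent property, taking the kink of $\sigma$ into account.

**Lemma 1.** *For all $t\ge0$, we have $\|\boldsymbol\rho(t)\|\le\|\boldsymbol\rho(0)\|$.*

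**Proof:** Let $z=\mathbf w_r^\top\mathbf x_i$. At almost every time, both $z$ and $\sigma(z)$ are differentiable, and then $\frac d{dt}\sigma(z)=g_{ri}\dot z$. This is clear when $z\ne0$. When $z=0$, the nonnegative functions $\sigma(z)$ and $\sigma(z)-z$ are at a minimum, so both sides vanish.

Hence (1) gives $\dot{\mathcal L}=-\sum_r\|\dot{\mathbf w}_r\|^2$ almost everywhere, and $\|\boldsymbol\rho(t)\|^2\le2\mathcal L(t)\le2\mathcal L(0)=\|\boldsymbol\rho(0)\|^2$. ∎

Next we bound the remainder in (3). Put

$$
b=1+\frac\kappa{\sqrt\delta},\qquad
\tau=\kappa+\frac{2b^2n^2}{\lambda^2\kappa\sqrt m},\qquad
\mathcal E=\big\{\|\boldsymbol\rho(0)\|\le b\sqrt n\big\}.
$$

The signs $a_r$ are independent and centered, so $\mathbb E f_{nn}(\mathbf x;0)^2=\kappa^2/2$ for every unit vector $\mathbf x$. By Markov's inequality, $\|f_{nn}(\mathcal X;0)\|^2\le n\kappa^2/\delta$ with probability at least $1-\delta/2$. Since $\|\mathbf y\|\le\sqrt n$, we get $\mathbb P[\mathcal E]\ge1-\delta/2$.

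**Lemma 2.** *Let $0<\lambda\le n$. For each unit vector $\mathbf x$ there is a function $\xi(\mathbf x)$ of the initialization such that $\mathbb E\,\xi(\mathbf x)^2\le\tau^2/2$ and, on $\mathcal E$,*

$$
|\zeta(\mathbf x;t)|\le\xi(\mathbf x)\qquad\text{for all }t\ge0.
$$

**Proof:** *An exact formula.* Integrating (1) gives

$$
\mathbf w_r(t)-\mathbf w_r(0)=\frac{a_r}{\sqrt m}\int_0^te^{-\lambda(t-s)}\sum_i\rho_i(s)\,g_{ri}(s)\,\mathbf x_i\,ds.\tag{5}
$$

Let $h_r(t)\in[0,1]$ be the slope of the chord of $\sigma$ between $\mathbf w_r(0)^\top\mathbf x$ and $\mathbf w_r(t)^\top\mathbf x$. If these points coincide, take $h_r(t)=\mathbb I\{\mathbf w_r(0)^\top\mathbf x\ge0\}$. Multiplying (5) by $a_rh_r(t)\mathbf x^\top/\sqrt m$ and summing over $r$, we obtain

$$
f_{nn}(\mathbf x;t)-f_{nn}(\mathbf x;0)=\int_0^te^{-\lambda(t-s)}\sum_i\mathbf x^\top\mathbf x_i\,S_i(t,s)\,\rho_i(s)\,ds,\tag{6}
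$$

where $S_i(t,s)=\frac1m\sum_rh_r(t)g_{ri}(s)$.

*Two binomial proportions.* On $\mathcal E$, Lemma 1 gives $\sum_i|\rho_i(s)|\le bn$. By (5), every $\mathbf w_r$ then stays within distance

$$
R=\frac{bn}{\lambda\sqrt m}
$$

of its initial value. Let $u_{ri}=\min\{\mathbf w_r(0)^\top\mathbf x,\ \mathbf w_r(0)^\top\mathbf x_i\}$. If $u_{ri}>R$, both inner products stay positive, so $h_r(t)g_{ri}(s)=1$. If $u_{ri}<-R$, one of them stays negative, so $h_r(t)g_{ri}(s)=0$. Therefore, on $\mathcal E$ and for all $t,s$,

$$
S_i^-:=\frac1m\sum_r\mathbb I\{u_{ri}>R\}\ \le\ S_i(t,s)\ \le\ \frac1m\sum_r\mathbb I\{u_{ri}\ge-R\}=:S_i^+.\tag{7}
$$

Let $p_i=\mathbb P[u_{ri}\ge0]$, so that $K^\infty(\mathbf x,\mathbf x_i)=\mathbf x^\top\mathbf x_i\,p_i$. Since $R$ is deterministic, each $S_i^\pm$ is an average of $m$ i.i.d. indicators and has variance at most $1/(4m)$.

The mean of $S_i^\pm$ differs from $p_i$ by the probability that $u_{ri}$ lies in an interval of length $R$. This is at most $2R/(\sqrt{2\pi}\,\kappa)$, because $u_{ri}$ always equals one of two $\mathcal N(0,\kappa^2)$ variables. As $R/\kappa\ge1/\sqrt m$, we conclude that

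$$
\mathbb E(S_i^\pm-p_i)^2\le\frac1{4m}+\frac{2R^2}{\pi\kappa^2}\le\frac{R^2}{\kappa^2}.
$$

Thus $\Delta^2:=\sum_i\big[(S_i^+-p_i)^2+(S_i^--p_i)^2\big]$ satisfies $\mathbb E\Delta^2\le2nR^2/\kappa^2$.

*The remainder.* Replacing $S_i(t,s)$ by $p_i$ turns the right side of (6) into $\sum_iK^\infty(\mathbf x,\mathbf x_i)\beta_i(t)$. On $\mathcal E$, (7) gives $\sum_i(S_i(t,s)-p_i)^2\le\Delta^2$. The Cauchy–Schwarz inequality and Lemma 1 therefore yield

$$
|\zeta(\mathbf x;t)|\le|f_{nn}(\mathbf x;0)|+\frac{b\sqrt n}{\lambda}\,\Delta=:\xi(\mathbf x).
$$

By the triangle inequality in $L^2$,

$$
\big(\mathbb E\,\xi(\mathbf x)^2\big)^{1/2}\le\frac\kappa{\sqrt2}+\frac{\sqrt2\,bnR}{\lambda\kappa}=\frac\tau{\sqrt2}.\qquad\blacksquare
$$

**Theorem 1** (restated). *Under (2), for each unit vector $\mathbf x_{te}$, we have $|f_{nn}(\mathbf x_{te})-f_{ntk}(\mathbf x_{te})|=\mathcal O(\epsilon)$ with probability at least $1-\delta$.*

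**Proof:** The solution of (4) is $\boldsymbol\beta(t)=\int_0^te^{-(t-s)\mathbf A}\big(\mathbf y-\zeta(\mathcal X;s)\big)\,ds$. Substituting it into (3) gives

$$
f_{nn}(\mathbf x_{te};t)-f_{ntk}(\mathbf x_{te};t)=\zeta(\mathbf x_{te};t)-\int_0^t\mathbf k^\top e^{-(t-s)\mathbf A}\,\zeta(\mathcal X;s)\,ds .
$$

Let $M=\int_0^\infty\|e^{-s\mathbf A}\mathbf k\|\,ds$. On $\mathcal E$, Lemma 2 bounds the absolute value of the right side, for all $t$, by

$$
Z=\xi(\mathbf x_{te})+M\,\|\xi(\mathcal X)\|.
$$

The triangle inequality in $L^2$ gives $\mathbb EZ^2\le(1+M\sqrt n)^2\tau^2/2$. Apply Markov's inequality to $Z^2$ with failure probability $\delta/2$, and intersect with $\mathcal E$. With probability at least $1-\delta$,

$$
\sup_{t\ge0}\big|f_{nn}(\mathbf x_{te};t)-f_{ntk}(\mathbf x_{te};t)\big|\le\frac{(1+M\sqrt n)\,\tau}{\sqrt\delta}.\tag{8}
$$

Now $M\le\|\mathbf k\|/\lambda\le\sqrt n/\lambda$, $\lambda\le n$ and $b^2\le4/\delta$. So the right side of (8) is at most

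$$
\frac{2n\tau}{\lambda\sqrt\delta}\ \le\ \frac{2n\kappa}{\lambda\sqrt\delta}+\frac{16\,n^3}{\lambda^3\delta^{3/2}\kappa\sqrt m}.\tag{9}
$$

Under (2), the first term is $\mathcal O(\epsilon)$ and the second is $\mathcal O(\epsilon\sqrt\delta/n)$. Letting $t\to\infty$ finishes the proof. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1:** The derivation of (8) is valid for all $0<\lambda\le n$ and $m\geq1$, so it suffices to show that $M\le\lambda^{-1/2}$.

Since $K^\infty$ is positive semi-definite, the Cauchy–Schwarz inequality gives

$$
(\mathbf k^\top\mathbf v)^2\le K^\infty(\mathbf x_{te},\mathbf x_{te})\,\mathbf v^\top\mathbf K\mathbf v=\tfrac12\,\mathbf v^\top\mathbf K\mathbf v\qquad\text{for all }\mathbf v\in\mathbb R^n .
$$

Take $\mathbf v=e^{-s\mathbf K}\mathbf q$ and maximize over unit vectors $\mathbf q$. For $s>0$, this yields

$$
\|e^{-s\mathbf K}\mathbf k\|^2\le\frac12\sup_{\mu\ge0}\mu e^{-2\mu s}=\frac1{4es}.
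$$

Hence

$$
M\le\int_0^\infty\frac{e^{-\lambda s}}{\sqrt{4es}}\,ds=\sqrt{\frac\pi{4e\lambda}}\le\frac1{\sqrt\lambda}.\qquad\blacksquare
$$

**Proof of Theorem 2:** All the estimates above use $n$ only as an upper bound on the number of training points. They therefore hold with the same constants after one point is removed.

Apply Proposition 1 to both training sets, with $\delta/2$ in place of $\delta$. Its bound equals $\sqrt{\lambda/n}$ times the left side of (9). So, with probability at least $1-\delta$, for both training sets the network prediction $u$ and the kernel prediction $v$ at $\mathbf x_{te}$ satisfy

$$
|u-v|\le\eta=\mathcal O\big(\epsilon\sqrt{\lambda/n}\big).
$$

The difference of the two IFs is at most the sum, over the two training sets, of

$$
\big|\tfrac12(u-y_{te})^2-\tfrac12(v-y_{te})^2\big|=|u-v|\cdot\Big|\frac{u+v}2-y_{te}\Big|.
$$

In case (a), each term is at most $(C+1)\eta=\mathcal O(\epsilon)$.

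In case (b), the identity $\mathbf A^{-1}\mathbf k=\int_0^\infty e^{-s\mathbf A}\mathbf k\,ds$ gives $|v|\le M\|\mathbf y\|\le\sqrt{n/\lambda}$. Each term is then at most

$$
\eta\Big(\sqrt{n/\lambda}+1+\frac\eta2\Big)=\mathcal O(\epsilon+\epsilon^2)=\mathcal O(\epsilon).\qquad\blacksquare
$$
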